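\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Minimax Regret under the Logarithmic Loss via L\'evy Playouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the absolute loss, the minimax regret of a class of experts is given by its Rademacher complexity. No general counterpart has been known for the logarithmic loss, where the available bounds can be far from the truth on individual classes. We prove that for every class, with adversarial side information and over any finite alphabet, the minimax regret equals, up to universal constants, a Hellinger entropy term plus the expected supremum of a process built from independent L\'evy variables. The proof combines random playout with a randomized rounding of probability vectors. Our first application bounds the worst-case regret of memoryless sources by their bracketing entropy, and finds its exact order for monotone distributions on large alphabets. The second is an oracle-efficient forecaster which is optimal up to a constant on every hereditary class.
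\end{abstract}

\section{Introduction}

Prediction under the logarithmic loss, also known as sequential probability assignment or universal coding, is among the oldest problems in online learning. In each round a \emph{forecaster} sees some side information and announces a distribution for the next outcome. It then pays the negative logarithm of the probability it gave to the outcome that occurs. Its regret is the amount by which its total loss exceeds that of the best \emph{expert} in a given class (Section~\ref{sec:forecaster} has the definitions).

Which property of the class decides how small the regret can be? For the absolute loss the answer is the Rademacher complexity \cite{CFHHSW97,RST15}, and for the square loss it is an offset version of that complexity \cite{RS14}. For the logarithmic loss there is an exact expression, Shtarkov's sum \cite{Sht87}, which extends to side information \cite{LAR24}. However, this sum runs over all outcome sequences, and it is hard to evaluate outside parametric families. A long line of work has therefore tried to replace it by covering numbers and empirical processes.

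The first such bounds \cite{OH99,CL01} cover the log-likelihoods uniformly over outcomes. They were refined in \cite{RS15,GM19,BFR20}, but, as noted in \cite{Mou23}, these upper bounds are not accompanied by lower bounds that match them on a given class. Indeed, Bilodeau, Foster and Roy \cite{BFR20} showed that the usual sequential entropy cannot determine the regret. For binary outcomes, Jia, Polyanskiy and Rakhlin \cite{JPR25} used a square-root entropy to get bounds which match up to logarithmic factors, for classes in the Donsker regime. The result closest to ours is due to Mourtada \cite{Mou23}. For experts that are Gaussian with identity covariance, and without side information, he determined the regret up to constants by global covering numbers and local Gaussian widths. To our knowledge, no statement of this precision has been available for general experts, even with binary outcomes and no side information.

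In this paper we prove one. We show that the minimax regret of every class is within a universal constant factor of the sum of two terms (Theorem~\ref{thm:main}). The first is a Hellinger entropy. The second, which we call the \emph{offset L\'evy complexity}, is the expected supremum of a penalized random process indexed by the experts. As with Rademacher complexity, the noise in this process is i.i.d.\ and its law does not depend on the class. The experts may predict probabilities equal to zero, and the constants depend neither on the horizon nor on the size of the alphabet. The theorem also gives a necessary and sufficient condition for worst-case outcomes to be no harder, up to constants, than outcomes generated by one of the experts.

The upper bound comes from a forecaster that replaces the remaining rounds by noise. This is the method of random playout \cite{CFHHSW97,CS11,RSS12}. We use two devices that Cesa-Bianchi and Shamir \cite{CS11} developed for Lipschitz losses: replacing an average over playouts by a single playout, and running a minimax forecaster on synthetic outcomes produced by randomized rounding. Bounding a logarithmic sum by a randomly perturbed maximum goes back to \cite{BS07,HJ12}, and a sequential form appears in \cite{HMJ13}. The Gumbel perturbations of \cite{HJ12,HMJ13} amount to taking a randomly weighted maximum norm of a probability vector. We take a randomly weighted Euclidean norm instead. Its square is a quadratic function of the expert's prediction, and this is what allows us to prove a converse inequality when the side information is chosen adaptively.

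Our first application concerns memoryless sources. We bound their worst-case regret by the Hellinger bracketing integral familiar from the analysis of maximum likelihood \cite{WS95}, without the bounded log-likelihood ratios needed in \cite{OH99,CL01,GM19}. For monotone distributions on $k$ symbols and $T$ rounds, with $\ln k\le T\le k$, we find that the regret is $\Theta(T^{1/3}\ln^{2/3}k)$. This closes a gap left in \cite{Sha13,AJOS14}.

Our second application is computational. Without side information, the basic forecaster needs only one playout and a few calls to an optimization oracle per round. We bound its regret in terms of the minimax regret of the class, and show that it is optimal up to a constant on all hereditary classes.

We stress two limitations. First, our experts react to the side information but not to past outcomes. One can place past outcomes in the side information, but our lower bound then refers to a harder game, in which the adversary may misreport them. Second, the forecaster that attains the characterization in full generality is not efficient. As we explain in Section~\ref{sec:oracle}, a result of Wu \cite{Wu26} shows that this cannot be avoided in the oracle model.

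\section{The L\'evy Forecaster}\label{sec:forecaster}

Let $\cY$ be a finite alphabet, and let $\cP$ be the set of probability vectors on $\cY$. Let $\cX_1,\dots,\cX_T$ be nonempty sets of contexts, which we take to be countable to avoid questions of measurability. In round $t$ the adversary reveals $x_t\in\cX_t$, the forecaster chooses $p_t\in\cP$, and the adversary reveals $y_t\in\cY$. We write $x^t=(x_1,\dots,x_t)$ and $\bx=x^T$, and similarly for outcomes.

An \emph{expert} $f$ is a sequence of maps $f_t:\cX_1\times\dots\times\cX_t\to\cP$. We suppress the contexts, and write $f_t(y)$ for the probability that $f$ gives to $y$ in round $t$. The minimax regret of a nonempty class $\cF$ of experts is
\[
\cV(\cF)=\inf_{\text{forecasters}}\ \sup_{\bx,\by}\ \sup_{f\in\cF}\ \sum_{t=1}^T\ln\frac{f_t(y_t)}{p_t(y_t)}~,
\]
where an expert that gives $\by$ probability zero is ignored. The infimum is unchanged if we require all $p_t(y)>0$, since we can mix in a small multiple of the uniform distribution. When each $\cX_t$ is a singleton, the experts are called \emph{static}. This covers a design that is known in advance, and memoryless sources. For static experts, Shtarkov's formula \cite{Sht87} reads
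\begin{equation}\label{eq:shtarkov}
\cV(\cF)=\ln\sum_{\by\in\cY^T}\sup_{f\in\cF}\prod_{t=1}^Tf_t(y_t)~.
\end{equation}
Distances between nonnegative vectors $a,b$, and between experts $f,g$, are measured by
\[
h^2(a,b)=\sum_{y\in\cY}\Bigl(\sqrt{a(y)}-\sqrt{b(y)}\Bigr)^2,
\qquad
d^2_{\bx}(f,g)=\sum_{t=1}^Th^2(f_t,g_t)~.
\]
Recall that $h^2(p,q)\le\KL(p\|q)$ for probability vectors.

We now describe the noise. A \emph{L\'evy variable} is a variable distributed as $1/\xi^2$, where $\xi$ is standard normal. Let $W=(W(y))_{y\in\cY}$ consist of independent L\'evy variables. For a nonzero vector $a\ge0$, define
\[
Z(a)=\Bigl(\sum_{y}a(y)^2\,W(y)\Bigr)^{1/2},
\qquad
S(a)=\ln Z(a)+\E\ln|\xi|~,
\qquad
\widehat a(y)=\frac{a(y)^2\,W(y)}{Z(a)^2}~.
\]
We call $S(a)$ the \emph{score} of $a$. It is nondecreasing in each coordinate, and $S(ca)=S(a)+\ln c$. For $p\in\cP$ we have $\min_yW(y)/|\cY|\le Z(p)^2\le\max_yW(y)$, so $\sup_{p\in\cP}|S(p)|$ is integrable. To \emph{round} $q\in\cP$ means to draw an outcome from the random probability vector $\widehat q$. All that we need about these objects is in the following lemma, proved in Section~\ref{sec:appendix}.

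\begin{lemma}\label{lem:score}
Let $p,q\in\cP$.
\begin{enumerate}
\item[(a)] $\E\,S(a)=\ln\|a\|_1$ for every nonzero $a\ge0$. In particular, $\E\,S(p)=0$.
\item[(b)] $\E\,e^{\lambda(S(p)-S(q))}\le1+4\lambda^2h^2(p,q)$ for $0\le\lambda\le\frac12$.
\item[(c)] If $Y$ is obtained by rounding $q$, then $\Prob(Y=y)=q(y)$. Moreover, whenever $q(y)>0$,
\[
\E\bigl[S(p)-S(q)\mid Y=y\bigr]\ \ge\ \frac12\ln\frac{p(y)}{q(y)}~.
\]
\end{enumerate}
\end{lemma}

Let $W_1,\dots,W_T$ be independent copies of $W$, with scores $S_1,\dots,S_T$. A random context sequence $\bx$ is \emph{predictable} if each $x_t$ is a measurable function of $W_1,\dots,W_{t-1}$. For an expert $g$, not necessarily in $\cF$, and for $\beta\ge0$, let
\begin{equation}\label{eq:levy}
\cL_\beta(\cF,g)=\sup_{\bx\text{ predictable}}\ \E\left[\sup_{f\in\cF}\sum_{t=1}^T\Bigl(S_t(f_t)-\beta\,h^2(f_t,g_t)\Bigr)\right].
\end{equation}
For $\beta=0$ this does not depend on $g$. We then denote it by $\cL(\cF)$ and call it the \emph{L\'evy complexity}. For static experts the supremum over $\bx$ disappears, and $\cL(\cF)$ is the expected supremum of a sum of independent centered terms.

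The forecaster evaluates a partial history by playing out the remaining rounds with scores:
\begin{equation}\label{eq:potential}
\Phi_t(x^t,y^t)=\sup_{x_{t+1},\dots,x_T}\E\left[\sup_{f\in\cF}\left(\sum_{s\le t}\ln f_s(y_s)+2\sum_{s>t}S_s(f_s)-2\beta\,d_{\bx}^2(f,g)\right)\right].
\end{equation}
Here each future context $x_s$ may depend on $W_{t+1},\dots,W_{s-1}$. The value is finite unless all experts give $y^t$ probability zero, in which case it is $-\infty$. Once this happens, the forecasters below predict arbitrarily.

\begin{algorithm}[H]
\caption{The L\'evy Forecaster}\label{alg:levy}
\begin{algorithmic}
\STATE \textbf{Input:} an expert $g$ and a weight $\beta\ge0$
\FOR{$t=1$ to $T$}
\STATE Receive $x_t$
\STATE Predict $p_t(y)\propto\exp\Phi_t(x^t,y^{t-1}y)$, and receive $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:forecaster}
For all $\bx$, $\by$ and $f\in\cF$, the L\'evy Forecaster satisfies
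\[
\prod_{t=1}^Tp_t(y_t)\ \ge\ \exp\Bigl(-2\cL_\beta(\cF,g)-2\beta\,d^2_{\bx}(f,g)\Bigr)\prod_{t=1}^Tf_t(y_t)~.
\]
In particular, $\cV(\cF)\le2\cL(\cF)$.
\end{theorem}

\begin{proof}
We may assume that the right side is positive, so that $\Phi_t(x^t,y^t)$ is finite for all $t$. Fix $t$, and write $\Phi^y=\Phi_t(x^t,y^{t-1}y)$. We claim that
\begin{equation}\label{eq:step}
\Phi_{t-1}(x^{t-1},y^{t-1})\ \ge\ \ln\sum_ye^{\Phi^y}~.
\end{equation}
Let $\tau>0$. For each $y$ with $p_t(y)>0$, choose a rule for the contexts after round $t$ which attains $\Phi^y$ up to $\tau$. Consider the following rule from round $t$ on: play $x_t$, round $p_t$ with the noise $W_t$ to get $Y$, and continue with the rule chosen for $Y$. The rounding uses an auxiliary uniform variable, but the rule is admissible for each fixed value of that variable. Its value is therefore at most $\Phi_{t-1}(x^{t-1},y^{t-1})$. Since $\E\,S_t(p_t)=0$, this value equals
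\[
\E\left[\sup_{f\in\cF}\Bigl(c(f)+2S_t(f_t)-2S_t(p_t)\Bigr)\right],
\quad\text{where}\quad
c(f)=\sum_{s<t}\ln f_s(y_s)+2\sum_{s>t}S_s(f_s)-2\beta\,d^2_{\bx}(f,g)~.
\]
Condition on $Y$ and $W_{t+1},\dots,W_T$. This fixes all the contexts, and hence the function $c$. Moving the expectation over $W_t$ inside the supremum and applying Lemma~\ref{lem:score}(c), we see that the value is at least
\begin{equation}\label{eq:jensen}
\E\left[\sup_{f\in\cF}\left(c(f)+\ln\frac{f_t(Y)}{p_t(Y)}\right)\right]
\ \ge\ \sum_{y:\,p_t(y)>0}p_t(y)\bigl(\Phi^y-\ln p_t(y)\bigr)-\tau
\ =\ \ln\sum_ye^{\Phi^y}-\tau~.
\end{equation}
Letting $\tau\to0$ proves \eqref{eq:step}. By the definition of $p_t$, it follows that $-\ln p_t(y_t)\le\Phi_{t-1}(x^{t-1},y^{t-1})-\Phi_t(x^t,y^t)$. Now sum over $t$, and use $\Phi_0=2\cL_\beta(\cF,g)$ and $\Phi_T(\bx,\by)\ge\sum_t\ln f_t(y_t)-2\beta d_{\bx}^2(f,g)$.
\end{proof}

For static experts the expectation in \eqref{eq:potential} does not have to be computed. As in \cite{CS11}, a single playout, drawn before the game starts, is enough.

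\begin{algorithm}[H]
\caption{The L\'evy Forecaster with a single playout (static experts)}\label{alg:single}
\begin{algorithmic}
\STATE Draw $W_1,\dots,W_T$
\FOR{$t=1$ to $T$}
\STATE For each $y\in\cY$, let $m_t(y):=\sup_{f\in\cF}\bigl(\sum_{s<t}\ln f_s(y_s)+\ln f_t(y)+2\sum_{s>t}S_s(f_s)\bigr)$
\STATE Predict $p_t(y)\propto\exp m_t(y)$, and receive $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
For static experts, the expected regret of Algorithm~\ref{alg:single} on any fixed outcome sequence is at most $2\cL(\cF)$.
\end{theorem}

\begin{proof}
Take $\beta=0$, and assume that some expert gives $\by$ positive probability. Condition on $W_{t+1},\dots,W_T$, which fixes $p_t$ and the function $c$ of the previous proof. The calculation \eqref{eq:jensen} gives $\ln\sum_ye^{m_t(y)}\le\E_{W_t}\sup_f\bigl(c(f)+2S_t(f_t)\bigr)$. The expectation of the right side is $\Phi_{t-1}$, and the expectation of $m_t(y_t)$ is $\Phi_t$. Hence $\E[-\ln p_t(y_t)]\le\Phi_{t-1}-\Phi_t$, and we sum over $t$ as before.
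\end{proof}

\section{The Minimax Regret}\label{sec:main}

The bound $2\cL(\cF)$ can be loose when the experts are far apart. The remedy is to run the L\'evy Forecaster with $\beta=1$ around many centers $g$, and to mix the results. Two quantities describe the cost of doing so.

The first is the \emph{offset L\'evy complexity}
\[
\cL^*(\cF)=\sup_g\cL_1(\cF,g)~,
\]
where $g$ ranges over all experts. The second counts the centers, by means of a fractional covering number in the spirit of \cite{BDR21}. Let $N(\cF,r)$ be the infimum of the numbers $N$ for which there is a random expert $g$ with
\begin{equation}\label{eq:cover}
\Prob\bigl(d_{\bx}(f,g)\le r\bigr)\ge1/N\qquad\text{for every $f\in\cF$ and every fixed $\bx$.}
\end{equation}
The \emph{Hellinger entropy} of the class is
\[
\cH(\cF)=\inf_{r\ge0}\bigl(r^2+\ln N(\cF,r)\bigr)~.
\]
For static experts this is a familiar quantity. On the one hand, $N(\cF,r)$ is at most the ordinary covering number. On the other hand, if $\cF$ contains $M$ experts at pairwise distances greater than $\delta$, then their events in \eqref{eq:cover} are disjoint for $r\le\delta/2$. Thus
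\begin{equation}\label{eq:packing}
\cH(\cF)\ge\min\{\ln M,\ \delta^2/4\}~.
\end{equation}

\begin{theorem}\label{thm:main}
For every finite alphabet, every horizon and every nonempty class $\cF$ of experts,
\[
\frac1{26}\bigl(\cH(\cF)+\cL^*(\cF)\bigr)\ \le\ \cV(\cF)\ \le\ 2\bigl(\cH(\cF)+\cL^*(\cF)\bigr)~.
\]
\end{theorem}

\begin{proof}
For the upper bound, let $\nu$ be the law of a random expert satisfying \eqref{eq:cover}, and let $p^g$ be the L\'evy Forecaster with center $g$ and $\beta=1$. Consider the Bayes mixture of these forecasters, which gives $\by$ the probability\footnote{The experts form a countable product of simplices. As a function of $g$, the value \eqref{eq:potential} is a supremum of continuous functions, so the integrand is measurable.} $\int\prod_tp_t^g(y_t)\,d\nu(g)$. Fix $f\in\cF$ and $\bx$, and restrict the integral to those $g$ with $d_{\bx}(f,g)\le r$. By Theorem~\ref{thm:forecaster}, the probability is at least
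\[
\frac1N\exp\bigl(-2\cL^*(\cF)-2r^2\bigr)\prod_{t}f_t(y_t)~.
\]
The regret is therefore at most $2\cL^*(\cF)+2r^2+\ln N$, and we optimize over $r$ and $N$.

For the lower bound, Lemmas~\ref{lem:converse} and~\ref{lem:entropy} below give $\cL^*(\cF)\le16\cV(\cF)$ and $\cH(\cF)\le10\cV(\cF)$.
\end{proof}

The first of these lemmas is the heart of the argument. It turns any forecaster with small regret into a supermartingale that dominates the scores of all experts at once.

\begin{lemma}\label{lem:converse}
For every expert $g$ and every $0<\beta\le2$, we have $\cL_\beta(\cF,g)\le16\cV(\cF)/\beta$.
\end{lemma}

\begin{proof}
Let $\lambda=\beta/8\le\frac14$ and $R>\cV(\cF)$. Fix a forecaster with strictly positive predictions $q_t$ and regret at most $R$, and fix a predictable $\bx$. We run this forecaster on the contexts $\bx$ and on all synthetic outcome sequences $\by$ in parallel. Given $y^{t-1}$, the next outcome $y$ receives the weight
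\[
\kappa_t(y)=\exp\Bigl(\lambda\bigl(S_t(q_t)-S_t(g_t)\bigr)-4\lambda^2h^2(q_t,g_t)\Bigr)
\left(\frac\lambda2\,\widehat q_t(y)+\Bigl(1-\frac\lambda2\Bigr)q_t(y)\right),
\]
where $\widehat q_t$ is formed with the noise $W_t$. Both $q_t$ and $\kappa_t$ depend on $y^{t-1}$. Let
\[
K_t=\sum_{y^t}\prod_{s\le t}\kappa_s(y_s)~,\qquad K_0=1~.
\]
For each $y^{t-1}$, the vectors $q_t$ and $g_t$ are determined by $W_1,\dots,W_{t-1}$. Lemma~\ref{lem:score}(b) then gives $\E\bigl[\sum_y\kappa_t(y)\mid W_1,\dots,W_{t-1}\bigr]\le1$. Hence $K_t$ is a supermartingale, and $\E K_T\le1$.

Now fix the noise and an expert $f\in\cF$. By the definition of $\widehat q_t$, and by Jensen's inequality,
\[
\sum_y\widehat q_t(y)\frac{f_t(y)^2}{q_t(y)^2}=e^{2(S_t(f_t)-S_t(q_t))},
\qquad
\sum_yq_t(y)\frac{f_t(y)^2}{q_t(y)^2}\ge e^{\KL(f_t\|q_t)}\ge e^{h^2(f_t,q_t)}~.
\]
We combine the two by the weighted inequality of arithmetic and geometric means:
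\begin{align*}
\ln\sum_y\kappa_t(y)\frac{f_t(y)^2}{q_t(y)^2}
&\ge\lambda\bigl(S_t(f_t)-S_t(g_t)\bigr)+\Bigl(1-\frac\lambda2\Bigr)h^2(f_t,q_t)-4\lambda^2h^2(q_t,g_t)\\
&\ge\lambda\Bigl(S_t(f_t)-S_t(g_t)-\beta\,h^2(f_t,g_t)\Bigr)~.
\end{align*}
The second line uses $h^2(q_t,g_t)\le2h^2(f_t,q_t)+2h^2(f_t,g_t)$ and $8\lambda^2\le1-\lambda/2$. The last expression does not depend on $y^{t-1}$. We may therefore sum over $y_T$, then over $y_{T-1}$, and so on, to obtain
\[
\exp\left(\lambda\sum_{t=1}^T\Bigl(S_t(f_t)-S_t(g_t)-\beta\,h^2(f_t,g_t)\Bigr)\right)
\le\sum_{\by}\prod_{t=1}^T\kappa_t(y_t)\frac{f_t(y_t)^2}{q_t(y_t)^2}
\le e^{2R}K_T~.
\]
The last step is the regret guarantee $\prod_tf_t(y_t)/q_t(y_t)\le e^R$, which holds for every $\bx$ and $\by$.

The variable $K_T$ does not depend on $f$. Take logarithms, the supremum over $f$, and expectations. Since $\E\,S_t(g_t)=0$ and $\E\ln K_T\le0$, the expectation in \eqref{eq:levy} is at most $2R/\lambda=16R/\beta$. It remains to let $R$ decrease to $\cV(\cF)$.
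\end{proof}

The entropy term is already forced by outcomes drawn from an expert. For static experts, bounds of this kind are classical \cite{HO97}. Given $\bx$, let $P_f$ be the product distribution on $\cY^T$ defined by $f$, and let $Q$ be the joint distribution defined by a forecaster. The \emph{minimax redundancy} is
\[
\cR(\cF)=\inf_{\text{forecasters}}\ \sup_{\bx}\ \sup_{f\in\cF}\ \KL(P_f\|Q)~.
\]
It is an expected regret, so $\cR(\cF)\le\cV(\cF)$.

\begin{lemma}\label{lem:entropy}
$\cH(\cF)\le10\cR(\cF)$.
\end{lemma}

\begin{proof}
Let $R>\cR(\cF)$, and fix a forecaster with $\KL(P_f\|Q)\le R$ for all $f\in\cF$ and all $\bx$.

Suppose first that $R\le\frac14$. For $f,g\in\cF$, the triangle inequality gives $h^2(P_f,P_g)\le4R$. Hence
\[
e^{-d^2_{\bx}(f,g)/2}\ge\prod_t\Bigl(1-\tfrac12h^2(f_t,g_t)\Bigr)=1-\tfrac12h^2(P_f,P_g)\ge1-2R\ge e^{-4R}.
\]
Any fixed $g\in\cF$ thus satisfies \eqref{eq:cover} with $N=1$ and $r^2=8R$.

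Suppose next that $R>\frac14$. Draw independent uniform variables $U_1,\dots,U_T$. Let $g$ be the expert that runs the forecaster on the actual contexts, and feeds it in round $t$ an outcome sampled from its own prediction $q_t$ by means of $U_t$. For fixed $\bx$, these synthetic outcomes have law $Q$. Fix also $f\in\cF$, and let $A$ be the set of outcome sequences along which $\sum_th^2(f_t,q_t)\le2R$. Then $\Prob(d^2_{\bx}(f,g)\le2R)=Q(A)$. By the chain rule,
\[
\E_{P_f}\sum_th^2(f_t,q_t)\le\E_{P_f}\sum_t\KL(f_t\|q_t)=\KL(P_f\|Q)\le R~,
\]
so $P_f(A)\ge\frac12$. The data processing inequality gives $R\ge P_f(A)\ln(1/Q(A))-\ln2$. It follows that $\ln(1/Q(A))\le2R+2\ln2\le8R$.

In both cases $\cH(\cF)\le10R$.
\end{proof}

Together, these results compare the worst case with the average case:
\[
\max\bigl\{\cR(\cF),\ \cL^*(\cF)/16\bigr\}\ \le\ \cV(\cF)\ \le\ 20\cR(\cF)+2\cL^*(\cF)~.
\]
Thus, over any family of classes and horizons, $\cV=O(\cR)$ if and only if $\cL^*=O(\cR)$.

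\begin{remark}
Neither term of Theorem~\ref{thm:main} can be dropped, even for static binary experts, which we describe by the probabilities they give to the outcome $1$.

Take first the two experts that always predict $0$ and always predict $1$. Their minimax regret is $\ln2$. Any center is at squared distance at least $T/2$ from one of them, while the difference of their total scores is centered with variance $O(T)$. It has exponential tails, so $\cL^*\to0$ as $T\to\infty$.

Next, take two classes of $T$ experts. In the first, expert $i$ predicts $\frac12$ in round $i$ and $0$ elsewhere. In the second, expert $i$ predicts $1$ in round $i$ and $\frac12$ elsewhere. The classes are isometric in the Hellinger distance. Yet by \eqref{eq:shtarkov}, the first has minimax regret $\ln\frac{T+1}2$ and the second at most $\ln2$. So, unlike in the Gaussian model of \cite{Mou23}, no formula in these distances alone can determine the regret.
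\end{remark}

\section{Application 1: Memoryless Sources}\label{sec:memoryless}

A set $\cM\subseteq\cP$ defines the static class of experts $(f,\dots,f)$ with $f\in\cM$. We write $\cV_T(\cM)$ for its minimax regret. A \emph{bracket} of width $s$ is a set $\{f:l\le f\le u\}$ with $0\le l\le u$ and $h(l,u)\le s$. Let $H(s)$ be the logarithm of the least number of such brackets that cover $\cM$. In this section $C$ denotes a universal constant, whose value may change from line to line.

We use the following form of the bracketing maximal inequality \cite[Theorem~6.8]{Mas07}. Fix $b>0$, and say that a random variable $A$ has \emph{size} $\delta$ if $\E|A|^j\le\frac{j!}2\delta^2b^{j-2}$ for all integers $j\ge2$. Let $\Psi$ be a countable class of centered functions of $W$, each of size $\sigma$. Suppose that for each $\delta>0$, the class is covered by $e^{B(\delta)}$ intervals $[\psi_1,\psi_2]$ for which $\psi_2-\psi_1$ has size $\delta$. Then
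\begin{equation}\label{eq:massart}
\E\sup_{\psi\in\Psi}\sum_{t=1}^T\psi(W_t)\le C\left(\sqrt T\int_0^\sigma\sqrt{\min\{B(\delta),T\}}\,d\delta+(b+\sigma)B(\sigma)\right).
\end{equation}

\begin{theorem}\label{thm:bracket}
For every nonempty $\cM\subseteq\cP$ and every $0<\varepsilon\le\frac12$,
\[
\cV_T(\cM)\le C\left(H(\varepsilon)+\sqrt T\int_0^\varepsilon\sqrt{\min\{H(s),T\}}\,ds\right).
\]
\end{theorem}

\begin{proof}
By continuity of \eqref{eq:shtarkov}, we may replace $\cM$ by a countable dense subset. Split it into at most $e^{H(\varepsilon)}$ parts, each inside a bracket of width $\varepsilon$. Mixing the forecasters of the parts costs $H(\varepsilon)$. By Theorem~\ref{thm:forecaster}, it then suffices to bound the L\'evy complexity of one part. Fix $g$ in that part. The complexity is the left side of \eqref{eq:massart} for the functions $S(f)-S(g)$, as $f$ ranges over the part.

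For $p,q\in\cP$ and $\Delta=S(p)-S(q)$, Lemma~\ref{lem:score}(b) gives $\E\cosh(\Delta/2)\le1+h^2(p,q)$. Since $|z|^j/j!\le2(\cosh z-1)$ for $j\ge2$, we get
\begin{equation}\label{eq:moments}
\E|\Delta|^j\le2^{j+1}j!\,h^2(p,q)~.
\end{equation}
With $b=4$, each of our functions therefore has size $13\varepsilon$.

Now let $[l,u]$ be a bracket of width $s\le\frac12$ that contains a probability vector. Then $\|\sqrt u\|_2\ge1$ and $\|\sqrt l\|_2\ge\frac12$. It follows that the normalized vectors $\bar l,\bar u\in\cP$ satisfy $h(\bar l,\bar u)\le2s$, and that $\eta=\ln(\|u\|_1/\|l\|_1)\le4s\le2$. The score is monotone, so $S(l)\le S(f)\le S(u)$ for $f$ in the bracket. Moreover, $S(u)-S(l)=S(\bar u)-S(\bar l)+\eta$. By \eqref{eq:moments},
\[
\E\bigl(S(u)-S(l)\bigr)^j\le2^{j-1}\bigl(2^{j+3}j!\,s^2+2^{j+2}s^2\bigr)\le\frac{j!}2\,(13s)^2\,4^{j-2}.
\]
Hence $B(13s)\le H(s)$, and \eqref{eq:massart} with $\sigma=13\varepsilon$ completes the proof.
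\end{proof}

Since the constant does not depend on the alphabet, the theorem also holds for countable classes of densities on a general space, with an integral in \eqref{eq:shtarkov}. Indeed, by monotone convergence it is enough to treat finitely many densities. Taken with respect to their average, these are bounded, so there are finite partitions on whose cells they vary arbitrarily little. Merging each cell into one symbol changes \eqref{eq:shtarkov} arbitrarily little, and does not increase the width of any bracket.

If $H(s)=O(s^{-\gamma})$, the theorem gives regret $O(T^{\gamma/(\gamma+2)})$ for $0<\gamma<2$, and $O(T^{1-1/\gamma})$ for $\gamma>2$. By \eqref{eq:packing}, the first rate is optimal whenever the Hellinger packing entropy is also of order $s^{-\gamma}$.

As an example, let $\cM_k$ be the set of nonincreasing distributions on $\{1,\dots,k\}$. For $k=O(T)$, G.~Shamir \cite{Sha13} obtained redundancy $O(T^{1/3+\varepsilon})$ for every $\varepsilon>0$. Acharya et al.\ \cite{AJOS14} showed that the redundancy per symbol vanishes if $\ln k=o(T/\ln T)$, and does not vanish if $\ln k=\Omega(T)$. We can give the exact order.

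\begin{theorem}\label{thm:monotone}
If $k\ge16$ and $\ln k\le T\le k$, then the minimax regret and the minimax redundancy of $\cM_k$ are both $\Theta\bigl(T^{1/3}\ln^{2/3}k\bigr)$, with universal constants. In this range, the regret per symbol vanishes exactly when $\ln k=o(T)$.
\end{theorem}

\begin{proof}
Following Birg\'e \cite{Bir87}, we use blocks of geometrically growing length. Let $J=\lfloor\log_2k\rfloor$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$.

For the upper bound, let $L=J+1$, and extend $f\in\cM_k$ by zeros. Put $a_j=(2^jf(2^j))^{1/2}$ and $n_j=\lfloor a_j\sqrt L\rfloor+1$ for $0\le j<L$. Monotonicity gives $\sum_ja_j^2\le2$. Hence $\sum_jn_j\le3L$, and there are at most $8^L$ possible vectors $(n_j)$. Fix one of them. On $I_j$, the function $\sqrt f$ is monotone with values in $[0,n_j(2^jL)^{-1/2}]$.

For any probability measure, the monotone functions with values in $[0,1]$ are covered by $e^{C/\tau}$ brackets of $L_2$ width $\tau$ \cite[Theorem~2.7.5]{VW96}. We apply this with the uniform measure on $I_j$ and $\tau=s/n_j$. After rescaling, we get $e^{Cn_j/s}$ nonnegative brackets for $\sqrt f$ on $I_j$, of Euclidean width $s/\sqrt L$. Combining the blocks and squaring the endpoints yields $H(s)\le CL/s$ for $s\le1$. Theorem~\ref{thm:bracket} with $\varepsilon=\frac12(\ln k/T)^{1/3}$ now gives
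\[
\cV_T(\cM_k)\le C\bigl(L/\varepsilon+\sqrt{TL\varepsilon}\bigr)\le C\,T^{1/3}\ln^{2/3}k~.
\]

For the lower bound, let $m$ be the largest power of two not exceeding $(T/\ln k)^{1/3}$. We give mass $1/J$ to each of $I_0,\dots,I_{J-1}$. A block with fewer than $2m$ elements receives its mass uniformly. Any other block is cut into $m$ equal cells. On the first and second halves of cell $i\in\{1,\dots,m\}$ of block $j$, respectively, each symbol has probability
\[
\frac1{2^jJ}\left(\frac43-\frac{2i-1}{3m}\pm\frac{\theta_{j,i}}{3m}\right),\qquad\theta_{j,i}\in\{0,1\}.
\]
The factor in parentheses is nonincreasing along the block, lies in $[\frac23,\frac43]$, and has average $1$. So every $\theta$ defines a member of $\cM_k$.

Since $m\le k^{1/3}$ and $J\ge4$, the number of cells is $n=m(J-1-\log_2m)\ge mJ/3$. Each cell on which two choices of $\theta$ differ contributes at least $1/(48Jm^3)$ to $h^2$. By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ choices which pairwise differ on more than $n/4$ cells. The corresponding experts are at squared distances greater than $T/(576m^2)$. By \eqref{eq:packing} and Lemma~\ref{lem:entropy}, the minimax redundancy is at least
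\[
\frac1{10}\min\left\{\frac{mJ}{24},\ \frac T{2304\,m^2}\right\}\ \ge\ \frac1C\,T^{1/3}\ln^{2/3}k~.\qedhere
\]
\end{proof}

\section{Application 2: Oracle-Efficient Forecasting}\label{sec:oracle}

Suppose that a static class $\cF$ is accessed through an oracle which maximizes separable objectives $\sum_t\psi_t(f_t)$ over $f\in\cF$. Algorithm~\ref{alg:single} makes $|\cY|$ such calls per round. Lemma~\ref{lem:converse} lets us compare its regret with the minimax regret, without having to estimate either one.

Call a class of static binary experts \emph{hereditary} if it is closed under changing any of an expert's predictions to $0$, that is, to the point mass on the outcome $0$.

\begin{theorem}\label{thm:oracle}
Let $\cF$ be a static class whose members are within distance $D$ of some expert. (This always holds with $D=\sqrt{2T}$.) On any fixed outcome sequence, Algorithm~\ref{alg:single} has expected regret at most
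\[
16\Bigl(\cV(\cF)+D\sqrt{\cV(\cF)}\Bigr)~.
\]
If $\cF$ is hereditary, its expected regret is at most $28\,\cV(\cF)$.
\end{theorem}

\begin{proof}
Write $\cV=\cV(\cF)$. By Theorem~\ref{thm:single} and Lemma~\ref{lem:converse}, the expected regret is at most
\begin{equation}\label{eq:radius}
2\cL(\cF)\le32\cV/\beta+2\beta D^2\qquad\text{for all }0<\beta\le2~.
\end{equation}
The first claim follows by taking $1/\beta=\frac12+D/(4\sqrt{\cV})$, or by letting $\beta\to0$ if $\cV=0$.

Now let $\cF$ be hereditary, and let $f\in\cF$ predict $v_1,\dots,v_T$. The class contains the product $\prod_t\{0,v_t\}$, so \eqref{eq:shtarkov} gives $\cV\ge\sum_t\ln(1+v_t)\ge(\ln2)\sum_tv_t$. The squared distance from $f$ to the expert that always predicts $0$ is
\[
\sum_t2\bigl(1-\sqrt{1-v_t}\bigr)\le2\sum_tv_t\le3\cV~.
\]
We conclude by applying \eqref{eq:radius} with $D^2=3\cV$ and $\beta=2$.
\end{proof}

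For example, fix $v\in[0,1]^T$ and two matroids on the set of rounds. For each common independent set $A$, let an expert predict $v_t$ for $t\in A$, and $0$ otherwise. This class is hereditary, and its oracle is weighted matroid intersection \cite{Sch03}. We thus come within a constant factor of the minimax regret in polynomial time, without counting or sampling common independent sets.

For general classes, the term $D\sqrt{\cV(\cF)}$ cannot be removed. If $\cF\subseteq\{0,1\}^T$, then $\cV(\cF)=\ln|\cF|$, and the oracle is linear optimization over $\cF$. Wu \cite[Theorem~1.1]{Wu26} proved the following for every fixed $\theta\in(0,1)$ and all large $T$. For any learner with a fixed polynomial number of linear optimization queries, there is a class of size $2^{\lfloor T^\theta\rfloor}$, and a label sequence in that class, on which the learner makes $\Omega_\theta(\sqrt{T\ln|\cF|})$ mistakes in expectation. If a forecaster's more likely outcome is used as a guess, each mistake corresponds to a logarithmic loss of at least $\ln2$. So every oracle-efficient forecaster has regret $\Omega_\theta(\sqrt{T\,\cV(\cF)})$ on some such class, which matches Theorem~\ref{thm:oracle}.

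\section{Appendix: Properties of the Score}\label{sec:appendix}

This appendix proves Lemma~\ref{lem:score}. We rely on the Laplace transform of a L\'evy variable $V$, which is $\E\,e^{-sV}=e^{-\sqrt{2s}}$ for $s\ge0$, and on three standard integrals. For $0<\alpha<1$ and $z,\rho,\ell>0$,
\begin{gather}
\int_0^\infty\frac{s^{\alpha-1}}{1+s}\,ds=\frac\pi{\sin\pi\alpha}~,\qquad
\int_0^\infty\ln\Bigl(1+\frac zs\Bigr)s^{\alpha-1}\,ds=\frac{\pi z^\alpha}{\alpha\sin\pi\alpha}~,\label{eq:int1}\\
\int_0^\infty\frac{\ln(\rho^2+\ell^2u^2)}{1+u^2}\,du=\pi\ln(\rho+\ell)~.\label{eq:int2}
\end{gather}

We begin with (a). By independence, $\E\,e^{-sZ(a)^2}=e^{-\sqrt{2s}\,\|a\|_1}$. Hence $Z(a)$ has the law of $\|a\|_1/|\xi|$, which proves the claim. It also shows that
\begin{equation}\label{eq:inverse}
\E\bigl[1/Z(p)\bigr]=\E|\xi|=\sqrt{2/\pi}\qquad\text{for every }p\in\cP~.
\end{equation}

For (b), we may assume $\lambda>0$. Let $\alpha=\lambda/2\le\frac14$ and $z=Z(p)^2/Z(q)^2$, so that we must bound $\E z^\alpha$. Fix $s>0$, and let $w=1/(1+s)$. Define two vectors coordinatewise by
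\[
a=\sqrt{wp^2+(1-w)q^2}~,\qquad m=wp+(1-w)q~.
\]
Since $Z(\cdot)^2$ is linear in the squared coordinates, $(1+z/s)/(1+1/s)=Z(a)^2/Z(q)^2$. Part (a) gives
\[
\E\ln\Bigl(1+\frac zs\Bigr)-\ln\Bigl(1+\frac1s\Bigr)=2\ln\|a\|_1\le2\sum_y\bigl(a(y)-m(y)\bigr)~.
\]
In each coordinate we have $a^2-m^2=w(1-w)(p-q)^2$, and the Cauchy--Schwarz inequality gives $a\ge\sqrt{w(1-w)}\,(p+q)$. Therefore, wherever $p+q>0$,
\[
a-m\le\frac{a^2-m^2}a\le\sqrt{w(1-w)}\,\frac{(p-q)^2}{p+q}\le\frac{2\sqrt s}{1+s}\bigl(\sqrt p-\sqrt q\bigr)^2 .
\]
We now integrate against $s^{\alpha-1}$, using Tonelli's theorem and \eqref{eq:int1}:
\[
\E z^\alpha-1\le\frac{\alpha\sin\pi\alpha}\pi\cdot4h^2(p,q)\int_0^\infty\frac{s^{\alpha-1/2}}{1+s}\,ds=4\alpha\tan(\pi\alpha)\,h^2(p,q)~.
\]
Since $\tan(\pi\alpha)\le4\alpha$ on $[0,\frac14]$, this is at most $16\alpha^2h^2(p,q)=4\lambda^2h^2(p,q)$.

Part (c) is a size-biasing calculation of a kind that is standard for stable laws \cite{PPY92}. For a L\'evy variable $V$ and measurable $G\ge0$,
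\begin{equation}\label{eq:sizebias}
\E\bigl[V\,G(V)\bigr]=\sqrt{2/\pi}\int_0^\infty\E\,G(V+v^2)\,dv~.
\end{equation}
Indeed, for $G(t)=e^{-st}$ both sides equal $e^{-\sqrt{2s}}/\sqrt{2s}$, and a measure on the half-line is determined by its Laplace transform.

If $q(y)=0$, then $\widehat q(y)=0$. So fix $y$ with $q(y)>0$, and put $\rho=Z(p)/Z(q)$ and $\ell=p(y)/q(y)$. Apply \eqref{eq:sizebias} to $W(y)$, conditionally on the other coordinates, and then substitute $v=uZ(q)/q(y)$. For measurable $\phi\ge0$, this gives
\begin{align*}
\E\bigl[\widehat q(y)\,\phi(\rho^2)\bigr]
&=\sqrt{2/\pi}\ \E\int_0^\infty\frac{q(y)^2}{Z(q)^2+q(y)^2v^2}\ \phi\left(\frac{Z(p)^2+p(y)^2v^2}{Z(q)^2+q(y)^2v^2}\right)dv\\
&=q(y)\ \widetilde\E\left[\frac2\pi\int_0^\infty\phi\left(\frac{\rho^2+\ell^2u^2}{1+u^2}\right)\frac{du}{1+u^2}\right].
\end{align*}
Here $\widetilde\E[A]=\sqrt{\pi/2}\ \E[A/Z(q)]$, which by \eqref{eq:inverse} is an expectation under a probability measure. Taking $\phi=1$ shows that $\Prob(Y=y)=\E\,\widehat q(y)=q(y)$.

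The remaining claim is trivial if $p(y)=0$, so let $\ell>0$. The variable $\ln\rho=S(p)-S(q)$ is integrable, so we may apply the identity to the positive and negative parts of $\frac12\ln$ and subtract. With \eqref{eq:int2} we obtain
\[
\E\bigl[S(p)-S(q)\mid Y=y\bigr]=\widetilde\E\ln\frac{\rho+\ell}2\ \ge\ \frac12\ln\ell+\frac12\,\widetilde\E\Bigl[1-\frac1\rho\Bigr]~,
\]
where we used $(\rho+\ell)/2\ge\sqrt{\rho\ell}$ and $\ln\rho\ge1-1/\rho$. Finally, $\widetilde\E[1/\rho]=\sqrt{\pi/2}\ \E[1/Z(p)]=1$ by \eqref{eq:inverse}. The last term therefore vanishes, and (c) follows. \qed

\begin{thebibliography}{99}
\small

\bibitem{AJOS14} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh. Efficient compression of monotone and $m$-modal distributions. In \emph{ISIT}, 2014.

\bibitem{BS07} A.~Barvinok and A.~Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel Journal of Mathematics}, 158, 2007.

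\bibitem{BFR20} B.~Bilodeau, D.~J. Foster, and D.~M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In \emph{ICML}, 2020.

\bibitem{Bir87} L.~Birg\'e. Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Annals of Statistics}, 15, 1987.

\bibitem{BDR21} A.~Block, Y.~Dagan, and A.~Rakhlin. Majorizing measures, sequential complexities, and online learning. In \emph{COLT}, 2021.

\bibitem{CFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44, 1997.

\bibitem{CL01} N.~Cesa-Bianchi and G.~Lugosi. Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning}, 43, 2001.

\bibitem{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

\bibitem{GM19} P.~D. Gr\"unwald and N.~A. Mehta. A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. In \emph{ALT}, 2019.

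\bibitem{HO97} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25, 1997.

\bibitem{HJ12} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.

\bibitem{HMJ13} T.~Hazan, S.~Maji, and T.~Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In \emph{NIPS}, 2013.

\bibitem{JPR25} Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. In \emph{COLT}, 2025.

\bibitem{LAR24} Z.~Liu, I.~Attias, and D.~M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. In \emph{NeurIPS}, 2024.

\bibitem{Mas07} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.

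\bibitem{Mou23} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem{OH99} M.~Opper and D.~Haussler. Worst case prediction over sequences under log loss. In \emph{The Mathematics of Information Coding, Extraction and Distribution}. Springer, 1999.

\bibitem{PPY92} M.~Perman, J.~Pitman, and M.~Yor. Size-biased sampling of Poisson point processes and excursions. \emph{Probability Theory and Related Fields}, 92, 1992.

\bibitem{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.

\bibitem{RS15} A.~Rakhlin and K.~Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv preprint, 2015.

\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.

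\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Sha13} G.~I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem{Sht87} Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.

\bibitem{VW96} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WS95} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 1995.

\bibitem{Wu26} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\end{thebibliography}

\end{document}
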